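# Statistical Gains from Looping under Joint Parameter and Precision Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped network can estimate a smooth function at the minimax rate with a fixed number of real parameters, provided that ever longer numbers pass from one iteration to the next. We determine how much of this gain survives when the state of a residual ReLU network is rounded to $p$ fractional bits after every block. For $s$-Hölder targets in dimension $d$, a loop with $B$ parameters and polynomially many iterations has optimal worst-case squared Hellinger risk of exact order
$$
n^{-2s/(2s+d)}+(B^2p)^{-2s/d}+(B2^p)^{-2\min\{s,1\}}
$$
for every $p\ge1$. No larger iteration count does better. For the jointly tuned untied family, $B^2p$ falls to at most $B(p+\log B)$. At logarithmic precision we also find the exact dependence on depth. One block applied $T$ times has the same risk order as $T$ separately fitted blocks until $T$ reaches the state dimension, and it stops improving there. The construction uses repeated rounding to recover from each coefficient as many bits, in order, as the whole state can hold.

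## 1 Introduction

Looped architectures save parameters by applying one block many times (Dehghani et al. 2019; Geiping et al. 2025). The vector handed from one iteration to the next must also be stored, and in practice each of its coordinates has few bits.

Tian and Shen (2026a) showed that a loop with a fixed parameter budget attains the Hölder minimax rate up to a logarithm, while untied networks with that budget are not uniformly consistent. Their construction loads a long table into a single state coordinate. They raise the problem of finding the risk when precision and computation are limited along with the parameter count.

We study this problem for residual networks whose state is rounded to $p$ fractional bits. Copying a coefficient into such a state preserves about $p$ of its bits. This suggests that $B$ coefficients supply about $Bp$ usable bits, whether or not they are shared. At logarithmic precision, that is correct for untied networks. For loops it is wrong by a factor of $B$.

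**Main finding.** Write $a=2s/d$ and $\psi_n=n^{-2s/(2s+d)}$. Let $R_{\rm L}$ and $R_{\rm U}$ be the optimal worst-case risks of the rounded looped and untied families under budget $B$. For every $p\ge1$, Theorem 4.1 gives
$$
R_{\rm L}\asymp\psi_n+(B^2p)^{-a}+(B2^p)^{-2(s\wedge1)},
\qquad
R_{\rm U}\gtrsim\psi_n+\{B(p+\log B)\}^{-a}.
$$
The loop upper bound uses polynomially many iterations, and the lower bound holds at every iteration count.

Thus bounded precision rules out consistency at a fixed budget, but it leaves a nearly quadratic gain from looping. For example, let $d\ge2$, $s\le d/2$ and $p=1$, so that each state coordinate takes nine values. The loop's budget term is $B^{-4s/d}$, whereas the untied term is at least of order $(B\log B)^{-2s/d}$.

Now fix the state dimension $q$, the hidden width $r$ and the depth $T$, and let $p$ be a large multiple of $\log q$. Theorem 4.2 gives the risk orders
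$$
\psi_n+\{qr(T\wedge q)p\}^{-a}\quad\text{(looped)},
\qquad
\psi_n+(qrTp)^{-a}\quad\text{(untied)}.
$$
For $T\le q$, tying the blocks divides the parameter count by a factor of order $T$ at no cost in risk order.

**Relation to existing work.** The closest result is that of Tian and Shen (2026b), whose rounding model we use. For a fixed budget, $s>1$ and real coefficients, they obtain the risk order $\psi_n+(T\wedge p)^{-a}$. They also treat growing widths when coefficients have a fixed number of bits. We determine the dependence on the budget for real coefficients, and find that the relevant quantity is the size $qp$ of the whole state.

In exact arithmetic, Zhang et al. (2023) established approximation rates for a repeated module. Liang and Chen (2026) found the sharp tradeoff between stored modules of fixed size and calls to them, including budgets on coefficient bits. For Lipschitz targets, $T$ untied modules attain error $T^{-2/d}$, as in Yarotsky (2018), while one shared module attains $T^{-1/d}$. Theorem 4.2 identifies a regime in which sharing has no such price.

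Our lower bounds use standard counting. Baum and Haussler (1989) count layer by layer. Koiran and Sontag (1998), Baldi and Vershynin (2018) and Tian and Shen (2026b) count transition tables. A large number of tables does not imply that a network can read its own table from a low-dimensional input. Indeed, for recurrent threshold networks the upper bound of Koiran and Sontag has a term quadratic in the number of weights, and their lower bound does not. Our contribution is a construction that attains both counts.

Several of its ingredients are borrowed. Storing digits in real weights goes back at least to Bartlett et al. (1998). Geometric comparison weights are classical in threshold logic (see Håstad 1994), and our reading routine combines the successive-approximation and flash converters of circuit design. Phase gating and timers follow Tian and Shen (2026a). The codebook of remainders is related to the cache of Yarotsky (2017).

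**Organization.** Section 2 defines the rounded classes and reduces risk to approximation. Section 3 states the approximation and complexity bounds. Section 4 derives the risk laws, and Section 5 discusses their scope. Appendices A–C contain the proofs.

## 2 Looped estimation under a precision budget

**Notation.** Let $\mu$ be uniform measure on $[0,1]^d$, with norm $\|\cdot\|_2$. Write $\Pi_H$ for clipping to $[-H,H]$ and $x\wedge y=\min\{x,y\}$. The constants $C,c$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $d,s,H$, the coefficient bound $M$ and the likelihood, unless stated otherwise.

### 2.1 Rounded representations

For an integer $p\ge1$, let $Q_p(t)=2^{-p}\lfloor2^p\Pi_2(t)\rfloor$, applied coordinatewise. A block with state dimension $q$ and hidden width $r$ is
$$
\Phi_\theta(z)=z+W_2\operatorname{ReLU}(W_1z+b_1)+b_2,
\qquad W_1\in\mathbb R^{r\times q},\quad W_2\in\mathbb R^{q\times r}.
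$$

**Definition 2.1 (Rounded looped and untied classes).** Given affine maps $E:\mathbb R^d\to\mathbb R^q$ and $O:\mathbb R^q\to\mathbb R$, set
$$
z_0=Q_p(E(x)),\qquad z_t=Q_p(\Phi_{\theta_t}(z_{t-1})),\qquad g(x)=\Pi_H(O(z_T)).
$$
The class $\mathcal F_{\rm U}(q,r,T,p)$ consists of all such $g$ with coefficients in $[-M,M]$. Its subclass $\mathcal F_{\rm L}(q,r,T,p)$ requires $\theta_1=\dots=\theta_T$.

Every matrix entry and bias is counted, including zeros:
$$
B_{\rm L}=q(d+3)+1+(2q+1)r,\qquad B_{\rm U}=q(d+2)+1+T\{(2q+1)r+q\}.
$$
Let $\mathcal F_{\rm L}[B,T,p]$ be the union of the looped classes over $(q,r)$ with $B_{\rm L}\le B$. Let $\mathcal F_{\rm U}[B,p]$ be the union of the untied classes over $(q,r,T)$ with $B_{\rm U}\le B$. The loop's iteration count is arbitrary but is chosen before the data are seen.

### 2.2 Likelihood risk

Put $\underline s=\lceil s\rceil-1$. The target class $\mathcal H$ consists of functions $f:[0,1]^d\to[-H,H]$ whose derivatives through order $\underline s$ are bounded by $H$ on the open cube, and whose derivatives of order $\underline s$ have $(s-\underline s)$-Hölder constant at most $H$ there. Boundary values do not affect risk, so we take $f$ continuous on the closed cube.

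We observe $n$ independent draws from $\mathbb P_f$ in any of the four models of Tian and Shen (2026a). These are Gaussian regression, Laplace regression and logistic binary response with design $\mu$, and the density proportional to $e^f$. With $h$ denoting Hellinger distance, define for a class $\mathcal C$ of functions bounded by $H$
$$
R(n,\mathcal C)=\inf_{\widehat f\in\mathcal C}\sup_{f\in\mathcal H}\mathbb E_f\,h^2(\mathbb P_f,\mathbb P_{\widehat f}),
$$
$$
A(\mathcal C)=\sup_{f\in\mathcal H}\inf_{g\in\mathcal C}\|f-g\|_2^2,
\qquad
A_0(\mathcal C)=\sup_{f\in\mathcal H}\inf_{g\in\mathcal C,\,c\in\mathbb R}\|f-g-c\|_2^2 .
$$
The first infimum is over measurable $\mathcal C$-valued estimators.

We use five known facts. The first four are from Tian and Shen (2026a).

- **(F1)** For $f,g$ bounded by $H$, $\inf_c\|f-g-c\|_2^2\lesssim h^2(\mathbb P_f,\mathbb P_g)\lesssim\|f-g\|_2^2$ (Proposition 3.2).
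- **(F2)** For large $n$, every estimator has worst-case risk $\gtrsim\psi_n$ (Theorem 4.2).
- **(F3)** Maximum likelihood over a finite class $\mathcal C$ has worst-case risk $\lesssim A(\mathcal C)+\log(e|\mathcal C|)/n$ (Corollary 2.4 with Proposition 3.2).
- **(F4)** For small $\delta$, $\mathcal H$ contains at least $\exp(c\delta^{-d/s})$ functions at mutual $L^2$ distance at least $8\delta$ (Lemma C.3).
- **(F5)** A Hölder ball has an internal uniform $\delta$-net with at most $\exp(C\delta^{-d/s})$ members (Kolmogorov and Tikhomirov 1959).

**Lemma 2.2 (Risk and approximation).** For all sufficiently large $n$ and every nonempty $\mathcal C$,
$$
\psi_n+A_0(\mathcal C)\lesssim R(n,\mathcal C)\lesssim\psi_n+A(\mathcal C).
$$

## 3 Approximation and complexity of the rounded classes

### 3.1 Approximation error

**Theorem 3.1 (Approximation with rounded states).** There are constants $C_0,C_1,q_0,M_0$, depending only on $d,s,H$, with the following property. Let $M\ge M_0$, $q,r\ge q_0$ and $\lambda=p/\log_2q$, and let $L$ be a positive integer.

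*(i)* If $p\ge C_0\log(qr)$, $L\le q$ and $T\ge C_1\lambda^3L$, then
$$A(\mathcal F_{\rm L}(q,r,T,p))\lesssim(qrLp)^{-a}.$$

*(ii)* If $p\ge C_0\log(qrL)$ and $T\ge C_1\lambda^3L$, then
$$A(\mathcal F_{\rm U}(q,r,T,p))\lesssim(qrLp)^{-a}.$$

*(iii)* If $1\le p\le C_0\log(qr)$, $r\le q$ and $T\ge q^{C_1}$, then
$$A(\mathcal F_{\rm L}(q,r,T,p))\lesssim(q^2rp)^{-a}+(q2^p)^{-2(s\wedge1)}.$$

**How a rounded state reads a long coefficient.** Let $\xi=\sum_{t\le L}\omega_tV^{-t}$, where each word $\omega_t$ has order $p$ bits. Copying $\xi$ into the state would destroy all but its leading words. We instead leave $\xi$ in the weight matrix and keep guesses $Y_1,\ldots,Y_L$ in the state. The hidden layer forms $\xi-\sum_tY_tV^{-t}$, and rounding reveals the sign of this difference, however small it is. The words can therefore be found in order. This requires the same $\xi$ at every step, and an untied network pays for it anew each time.

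Under dense counting, a state of dimension $q\asymp B$ leaves room for only a bounded number of hidden units. The construction therefore lets rounding and clipping select which coordinate is written.

### 3.2 Complexity of the looped and untied classes

**Proposition 3.2 (Approximation lower bounds).** For all $q,r,T,p\ge1$ and all sufficiently large $B$:

*(i)* $A_0(\mathcal F_{\rm L}(q,r,T,p))\gtrsim\{qr(qp+\log r)\}^{-a}$ and $A_0(\mathcal F_{\rm L}[B,T,p])\gtrsim(B^2p)^{-a}$.

*(ii)* $A_0(\mathcal F_{\rm U}[B,p])\gtrsim\{B(p+\log B)\}^{-a}$.

*(iii)* Both budgeted families satisfy $A_0\gtrsim(B2^p)^{-2(s\wedge1)}$.

Parts (i) and (ii) limit the information that can be drawn from the coefficients. Part (iii) limits the resolution at which the input is seen.

## 4 Risk under parameter and precision budgets

Throughout this section, $M\ge M_0$, and $n$ and $B$ exceed fixed thresholds. Write
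$$
R_{\rm L}(n,B,T,p)=R(n,\mathcal F_{\rm L}[B,T,p]),\qquad R_{\rm U}(n,B,p)=R(n,\mathcal F_{\rm U}[B,p]).
$$

### 4.1 Main result: the parameter–precision law

**Theorem 4.1 (Exact loop risk at every precision).** There is a constant $C$ such that, for all $p\ge1$ and $T\ge(Bp)^C$,
$$
R_{\rm L}(n,B,T,p)\asymp\psi_n+(B^2p)^{-a}+(B2^p)^{-2(s\wedge1)}. \tag{1}
$$
The lower bound holds for every $T\ge1$. Moreover,
$$
R_{\rm U}(n,B,p)\gtrsim\psi_n+\{B(p+\log B)\}^{-a}+(B2^p)^{-2(s\wedge1)}. \tag{2}
$$
Both statements remain true if the hidden activations are also rounded down to multiples of $2^{-p}$.

In the last variant, every activation passed between layers has $p+O(\log B)$ bits. Solving (1) for $B$ shows that the smallest budget at which a loop attains the minimax rate has order
$$
1+\{n^{d/(2s+d)}/p\}^{1/2}+2^{-p}\,n^{\max\{s,1\}/(2s+d)}.
$$
A fixed budget therefore needs $p\gtrsim n^{d/(2s+d)}$, in agreement with Tian and Shen (2026b). As the budget grows, the required precision falls like $B^{-2}$ until it becomes logarithmic.

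### 4.2 Extension: the exact role of depth at logarithmic precision

In this subsection, $\kappa$ is any fixed constant. All constants, including the threshold $T_0$, may depend on it.

**Theorem 4.2 (Tying is free up to the state dimension).** Let $q,r\ge q_0$, $T\ge T_0$ and $C_0\log(qrT)\le p\le\kappa\log q$. Then
$$
\begin{aligned}
R(n,\mathcal F_{\rm L}(q,r,T,p))&\asymp\psi_n+\{qr(T\wedge q)p\}^{-a},\\
R(n,\mathcal F_{\rm U}(q,r,T,p))&\asymp\psi_n+(qrTp)^{-a}.
\end{aligned}
$$

**Corollary 4.3 (Comparison under a common budget).** Let $T\ge T_0$ and $C_0\log B\le p\le\kappa\log B$. Then
$$
R_{\rm L}(n,B,T,p)\asymp\psi_n+\{B(T\wedge B)\log B\}^{-a},
\qquad
R_{\rm U}(n,B,p)\asymp\psi_n+(B\log B)^{-a}.
$$

At this precision, the untied family needs a budget of order $n^{d/(2s+d)}/\log n$ to attain the minimax rate. The loop needs the square root of that budget.

For $B_n\asymp n^\gamma$ with $\gamma>0$, the ratio $R_{\rm L}/R_{\rm U}$ tends to zero if and only if $\gamma<d/(2s+d)$ and $T_n\to\infty$, however slowly. The exact-arithmetic separation of Tian and Shen (2026a) covers half of this range of $\gamma$ and uses $T_n/B_n\to\infty$.

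## 5 Discussion

Rounding the state limits each looped coefficient to about $qp$ usable bits and each untied coefficient to about $p+\log B$. The looped limit is attained at every precision, apart from the separate limit on input resolution.

**Parameters and stored bits.** The budget counts coefficients, and the saving is in their number. The networks in Theorem 3.1(i) have coefficients with $O(Lp)$ fractional bits. This order is necessary by Lemma A.1, since $b$-bit coefficients give only $e^{O(qrb)}$ functions.

**Rounding and noise.** The construction needs exact inner products followed by deterministic rounding. Fathollah Pour and Ashtiani (2023) show that Gaussian noise makes the sample complexity of sigmoid recurrent networks logarithmic in $T$. By Theorem 4.2, rounding leaves the effective size of a loop linear in $T$ up to the state dimension.

**Scope and future directions.** The dependence on $T$ and the untied rate are shown to be sharp only at logarithmic precision. The upper bounds use maximum likelihood over a finite subclass, and we make no claim about efficient training. The counting argument uses piecewise polynomial blocks and does not cover softmax attention.

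# Supplementary Appendices

## A General risk and counting tools

**Proof of Lemma 2.2.** The lower bound follows from (F1) and (F2). For the upper bound, put $\delta=\psi_n^{1/2}$. By (F5), $\mathcal H$ has a $\delta$-net of logarithmic size $O(\delta^{-d/s})=O(n\psi_n)$. Replace each member by an element of $\mathcal C$ within $L^2$ distance $A(\mathcal C)^{1/2}+\delta$, and apply (F3) to the resulting finite class. ∎

Rounded networks are discontinuous in their coefficients, so we count their values on finite sets.

**Lemma A.1 (From finite sets to approximation).** Let $S,U\ge2$. Suppose that, for any $N\ge2$ points and any $0<\delta<1$, the class $\mathcal C$ splits into at most $\exp\{S+U\log(N/\delta)\}$ parts, and that two functions in one part differ by at most $\delta$ at each point. Then
$$A_0(\mathcal C)\gtrsim\{S+U\log(S+U)\}^{-a}.$$

*Proof.* Put $X=S+U\log(S+U)$ and $\delta=(KX)^{-s/d}$, where $K$ is a large constant. By (F4), choose $\lceil e^{cKX}\rceil$ targets $f_i$ at mutual distance at least $8\delta$.

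Suppose $A_0(\mathcal C)<\delta^2$. Then there are $g_i\in\mathcal C$ and $|c_i|\le2H$ with $\|f_i-g_i-c_i\|_2<\delta$. The functions $g_i+c_i$ are bounded by $3H$ and are $6\delta$-separated. Hence any two differ by more than $3\delta$ on a set of measure at least $3\delta^2/(4H^2)$. By a union bound, $N=\lceil C\delta^{-2}KX\rceil$ independent uniform points meet all of these sets with positive probability. Fix such points.

Split $[-2H,2H]$ into intervals of length at most $\delta$. No two pairs $(g_i,c_i)$ share both a part and an interval. Since $\log X\le2\log(S+U)$,
$$
cKX\le S+U\log(N/\delta)+\log(4H/\delta+1)\le CX\log K .
$$
This fails for large $K$, so $A_0(\mathcal C)\ge\delta^2$. ∎

**Proof of Proposition 3.2.** A family of $N'$ polynomials of degree at most two in $k$ variables has at most $(CN')^k$ sign vectors (Warren 1968; Goldberg and Jerrum 1995).

Apply one block to $N$ given states. The block has at most $4qr$ coefficients. Its activation pattern is determined by the signs of $Nr$ affine functions of them. Given that pattern, the $Nq$ outputs are quadratic in the coefficients, and each is rounded by comparison with $2^{p+2}$ thresholds. The logarithm of the number of possible lists of rounded outputs is therefore at most
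$$
Cqr\{p+\log(Nqr)\}. \tag{3}
$$
If hidden activations are rounded, compare each preactivation with the $O(q2^p)$ grid points in its range. The outputs are then affine in $(W_2,b_2)$, and (3) still holds.

In the same way, the encoded states of $N$ inputs contribute at most $Cq\{p+\log(Nq)\}$. A grid on the coefficients of $O$ determines the output within $\delta$ and contributes at most $Cq\log(2q/\delta)$.

*(i)* Apply (3) to all $(2^{p+2}+1)^q$ grid states. There are at most $\exp\{Cqr(qp+\log r)\}$ transition tables. For a given $T$, the table and $z_0$ determine $z_T$. Lemma A.1 applies with $S=Cqr(qp+\log r)$ and $U=Cq$. The budgeted family has at most $B^2$ shapes, each with $qr\le B$, so there we may take $S=CB^2p$ and $U=CB$.

*(ii)* Apply (3) to each block in turn, given the states that enter it. There are at most $B^3$ shapes, each with $qrT\le B$. Lemma A.1 applies with $S=CB(p+\log B)$ and $U=CB$.

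*(iii)* Along a line parallel to the first axis, each coordinate of $z_0$ is monotone. Hence $g$ is a step function with at most $B2^{p+2}$ jumps. Divide the line into $K=B2^{p+3}$ equal intervals. Then $g$ is constant on the interior of at least half of them. Take $f=Hx_1$ if $s>1$, and $f=cK^{-s}\sin(2\pi Kx_1)$ if $s\le1$. This target lies in $\mathcal H$ and has variance $\gtrsim K^{-2(s\wedge1)}$ on every interval. Integrate over the lines. ∎

## B Proofs of the main results

By Lemma 2.2, it suffices in each case to bound $A_0$ from below and $A$ from above.

**Proof of Theorem 4.1.** The lower bounds are Proposition 3.2. For the upper bound, take $r=q_0$ and the largest affordable $q$, so that $q\asymp B$. If $p\ge C_0\log(qr)$, apply Theorem 3.1(i) with $L=q$. Otherwise apply Theorem 3.1(iii). Section C.6 gives the upper bound with rounded hidden activations. ∎

**Proof of Theorem 4.2.** Here $\lambda\le\kappa$. Put $T_0=\lceil C_1\kappa^3\rceil$. Apply Theorem 3.1(i) with $L=\lfloor T/T_0\rfloor\wedge q$, and Theorem 3.1(ii) with $L=\lfloor T/T_0\rfloor$.

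Both classes lie in $\mathcal F_{\rm U}[CqrT,p]$, so Proposition 3.2(ii) gives the lower bound $(qrTp)^{-a}$. For the loop, Proposition 3.2(i) also gives $(q^2rp)^{-a}$. ∎

**Proof of Corollary 4.3.** The lower bounds follow from Proposition 3.2, using $\mathcal F_{\rm L}[B,T,p]\subseteq\mathcal F_{\rm U}[BT,p]$ when $T\le B$.

For the loop upper bound, use Theorem 3.1(i) with $r=q_0$, $q\asymp B$ and $L\asymp T\wedge B$. For the untied upper bound, use the same construction with $L=1$ and $q$ a small multiple of $B$. It needs a bounded number of blocks, so all of their copies fit in the budget. ∎

## C Residual approximation construction

**Proof roadmap.** Section C.1 encodes a target in $S$ bits so that each function value needs only two short fields. Section C.2 compiles programs into one rounded block. Section C.3 reads the fields out of the coefficients and proves Theorem 3.1(i). Sections C.4–C.6 treat untied blocks, low precision and rounded hidden activations.

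### C.1 A code with two lookups

A *shift* multiplies an integer by a positive or negative power of two and takes the floor.

**Lemma C.1 (Two-field code).** There are constants $C_2,C_3$ such that the following holds for large $S$ and any integer $w\in[C_2\log_2S,\,2C_2\log_2S]$. Each $f\in\mathcal H$ has a code consisting of at most $S/w$ fields of $w$ bits. Given $\lfloor2^wx_i\rfloor$ for $i\le d$, where $x\in[0,1)^d$, a procedure independent of $f$ reads two fields and returns an integer $y$ with
$$|2^{-w}y-f(x)|\le CS^{-s/d}.$$
It uses a bounded number of additions, subtractions, multiplications and shifts by prescribed amounts, on integers of at most $C_3w$ bits.

*Proof.* Let $K$ be the largest power of two with $K^d\le S/(2w)$. On the grid cell indexed by $v\in\{0,\ldots,K-1\}^d$, write
$$
f((v+u)/K)=P_v(u)+K^{-s}G_v(u),\qquad u\in[0,1]^d,
$$
where $P_v$ is the Taylor polynomial of degree $\underline s$ at the center. Its coefficients are bounded by a constant. The derivatives of $G_v$ through order $\underline s$ vanish at the center, and those of order $\underline s$ have Hölder constant at most $H$. Hence all $G_v$ lie in one fixed Hölder ball.

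By (F5), this ball has a uniform net $\{\varphi_\iota\}$ of radius $O(w^{-s/d})$ with at most $\sqrt S$ members. Let $K_1$ be the least power of two with $K_1^{-(s\wedge1)}\le w^{-s/d}$. Each $\varphi_\iota$ varies by $O(w^{-s/d})$ on each grid subcube of side $1/K_1$.

Store real numbers with $\lceil(s/d)\log_2S\rceil$ fractional bits, after adding a fixed offset that makes them nonnegative. The first $K^d$ fields hold, for each $v$, the coefficients of $P_v$ and the index of a nearest net member to $G_v$. These fit in $w$ bits when $C_2$ is large. The remaining fields hold $K^{-s}\varphi_\iota$ at the center of each subcube. Since $K_1$ is polynomial in $w$, their number is at most $\sqrt S K_1^d\le S/(2w)$.

The leading bits of $x$ give $v$, the subcube and a truncation of $u$. The procedure reads field $v$, evaluates the stored polynomial in integer arithmetic, and adds the field addressed by $\iota$ and the subcube. Both addresses are formed by shifts and additions. For large $C_2$, the error is
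$$O(K^{-s}w^{-s/d}+S^{-s/d}+K2^{-w})=O(S^{-s/d}).\qquad∎$$

### C.2 Compiling a program into one rounded block

Put $\Lambda=2^p$ and measure the state in units of $2^{-p}$. It is then an integer vector $Z$, and rounding becomes $Q(t)=\lfloor\Pi_{2\Lambda}(t)\rfloor$. The weight matrices are unchanged by this rescaling.

Fix powers of two $m=2^\ell\ge2$ and $J\le m\Lambda$. A *program of size $k$* has at most $k$ instructions and at most $km$ data coordinates. A *form* is an affine function of the data whose coefficients are at most $k$, and whose constant term is at most $km\Lambda$, in absolute value.

The program designates forms $D_1,\ldots,D_J$ and a form $\mathsf j$. A *signal* is either a form or the selected value $D_{\mathsf j}$. The selected value may be used only when $\mathsf j\in\{1,\ldots,J\}$ and $|D_j|\le1$ for every $j$. There are three kinds of instruction.

- **Update.** For all data coordinates simultaneously, set $Z_i\leftarrow Q(Z_i+\sum_{\nu=1}^3c_{i\nu}F_\nu)$, where the $F_\nu$ are signals and $|c_{i\nu}|\le1$.
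- **Branch.** Choose the next instruction according to whether a signal is nonnegative.
- **Halt.**

**Lemma C.2 (Compilation).** There is $k'$, depending only on $k$, such that one rounded block executes the program exactly whenever $q\ge k'm$, $r\ge k'J$ and $M\ge k'$. An update takes one iteration, and a branch takes at most $\lceil(p+1)/\ell\rceil+3$. After halting, the state is constant.

*Proof.* Give each branch three phases and every other instruction one. A phase has $m$ coordinates, all equal to $\Lambda$ when it is active and to zero otherwise. The encoder activates the first phase.

Every hidden unit belongs to one phase. It obtains its constant term from that phase's coordinates, and it has weight $-G$ on all coordinates of the other phases. Apart from these gating terms, each preactivation below is $O_k(m\Lambda)$. For a large constant $G=G(k)$, a unit therefore vanishes unless its phase is active.

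Let $\Gamma$ be the least power of two exceeding $3k^2m\Lambda$. Every form satisfies $|F|<\Gamma$, so
$$
F=\operatorname{ReLU}(F+\Gamma)-\operatorname{ReLU}(\Gamma). \tag{4}
$$
With $D_0=0$, we also have
$$
D_{\mathsf j}=\sum_{j=1}^J\bigl\{\operatorname{ReLU}(2\mathsf j-2j+1+D_j)-\operatorname{ReLU}(2\mathsf j-2j+1+D_{j-1})\bigr\}. \tag{5}
$$
Indeed, the terms with $j>\mathsf j$ vanish and the others telescope. These units implement an update. One more unit, with constant value $\Lambda$ and output weights $\mp1$, passes control to the next phase.

A branch uses two auxiliary integers $\phi$ and $\tau$. Each is stored in $m$ equal coordinates and is initially zero.

1. The first phase adds $1+F/\Gamma$ to $\phi$ and $1$ to $\tau$. After rounding, $\phi=\mathbf 1\{F\ge0\}$.
2. The second phase multiplies both by $m$, by adding the sum of $m-1$ copies. It passes control through the unit $\operatorname{ReLU}(\tau-\Lambda)$. Since $\tau$ is always a power of two, this unit is zero until $\tau$ saturates at $2\Lambda$, and then it equals $\Lambda$. At that point $\phi\in\{0,2\Lambda\}$.
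3. The third phase deactivates itself, sends $\phi/2$ and $\Lambda-\phi/2$ to the two successors, and subtracts $\phi$ and $\tau$ from themselves.

The halting phase has no units. Unused coordinates and units receive zero weights. ∎

Each program below has size bounded in terms of $d,s,H$. We take the largest powers of two $m\le q/k'$ and $J\le r/k'$. For large $q_0$, we have $m\asymp q$, $J\asymp r$ and $\ell\ge\frac12\log_2q$.

### C.3 Reading long coefficients and proof of Theorem 3.1(i)

Replace $L$ by the largest power of two not exceeding $L\wedge m$. Choose a power of two $\beta$ with $p/4<\beta\ell\le p/2$, and put
$$
V=m^\beta,\qquad S=JmL\beta\ell\asymp qrLp .
$$
A *word* is an integer in $[0,V)$. It has $\beta$ digits in base $m$.

In Lemma C.1, take $w=\beta'\ell$ with $\beta'$ a power of two. This is possible because $\ell\le\log_2S$. Since $w=O(\log(qrLp))$, a large $C_0$ ensures
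$$
\beta'\le\beta,\qquad C_3w\le\beta\ell,\qquad 9mV\le\Lambda,\qquad JL\le V .
$$
Pack the code of $f$ into words $\omega_{jit}$, for $j\le J$, $i\le m$ and $t\le L$, with $\beta/\beta'$ fields per word. The target enters the network only through the coefficients
$$
\xi_{ji}=\sum_{t=1}^L\omega_{jit}V^{-t}\in[0,1).
$$

**Registers.** A register is an integer stored in $m$ equal coordinates. An affine expression in the registers with coefficients of magnitude at most $m$ is a form. One update therefore assigns its floor to a register.

This gives addition, subtraction, prescribed right shifts and multiplication by $m$. A prescribed left shift, or a shift by a variable multiple of $\ell$, is a loop of $O(\lambda)$ instructions. A branch takes $O(\lambda)$ iterations, so each such shift takes $O(\lambda^2)$.

**Writing by clipping.** The remaining data form an array $Y_1,\ldots,Y_{4m}$. Let $\pi_i=y'+\sigma Vi$, where $y'$ is a register and $\sigma\in\{-1,0,1\}$. Suppose that $|Y_i|,|\pi_i|\le\Lambda$.

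Add $-2\Lambda-\pi_i$ to $Y_i$ in one update, and add $2\Lambda+\pi_i$ in the next. These updates use the three forms $y'$, $4mV$ and $2\Lambda$. Clipping in the first update makes their net effect
$$Y_i\leftarrow\max\{Y_i,\pi_i\}.$$
Replacing $2\Lambda$ by $-2\Lambda$ gives the minimum.

For $0\le y\le V$ and $1\le I\le4m$, let $\mathsf{STORE}(I,y)$ perform, in order,
$$
\begin{aligned}
Y_i&\leftarrow\min\{Y_i,V(I-i)\},& Y_i&\leftarrow\max\{Y_i,y+V(i-I)\},\\
Y_i&\leftarrow\min\{Y_i,V(I+1-i)\},& Y_i&\leftarrow\max\{Y_i,0\}.
\end{aligned}
$$
If the entries before position $I$ lie in $[0,V]$, all four steps leave them unchanged. Entry $I$ becomes $y$, and every later entry becomes zero. Each $\pi_i$ used here has magnitude at most $(4m+1)V\le\Lambda$. Including the shift that forms $VI$, the routine takes $O(\lambda^2)$ iterations.

**Multiplication.** Let $0\le y\le V$, and let $0\le\delta<m$ be a digit. Take successively the minimum with $0$, the maximum with $y$, the minimum with $V(3m+\delta+1-i)$, and the maximum with $0$. This gives $Y_i=y\mathbf 1\{i\le3m+\delta\}$. The form $\sum_{i>3m}Y_i$ then equals $\delta y$.

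Looping over the base-$m$ digits of one factor, and branching on signs, computes every product in Lemma C.1 in $O(\lambda^3)$ iterations.

**Reading a word.** Define the forms
$$
D_j=\sum_{i=1}^m\xi_{ji}Y_i-\sum_{t=1}^LV^{-t}Y_{m+t},
\qquad
\Delta=\sum_{t=1}^LV^{-t}Y_{2m+t}. \tag{6}
$$
To read from $\xi_{ji}$, put $j$ in the register $\mathsf j$. Run $\mathsf{STORE}(1,0)$ and then $\mathsf{STORE}(i,1)$, so that the array is the $i$th unit vector.

We find the base-$m$ digits of $\xi_{ji}$ in order. Before the round for digit $\nu$ of word $t$, the following invariant holds.

- The first $m$ entries are the $i$th unit vector.
- $Y_{m+t'}=\omega_{jit'}$ for $t'<t$.
- $Y_{m+t}$ and a register $y$ both equal $\omega_{jit}$ with all but its first $\nu-1$ digits set to zero.
- All later entries are zero.

Run $\mathsf{STORE}(2m+t,m^{\beta-\nu})$. Now $\Delta$ is the place value of the next digit of $\xi_{ji}$, and $D_j$ is the unread remainder. Thus $0\le D_j<m\Delta\le1$, and the next digit is $\delta=\lfloor D_j/\Delta\rfloor$. For every row $j'$, both sums defining $D_{j'}$ lie in $[0,1)$, so the selected signal may be used.

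In one update, add
$$
(D_{\mathsf j}-\alpha\Delta)/m\quad\text{to }Y_{3m+\alpha},\qquad\alpha=1,\ldots,m. \tag{7}
$$
Each increment lies in $(-1,1)$. After rounding, $Y_{3m+\alpha}$ is therefore $0$ for $\alpha\le\delta$ and $-1$ otherwise. Hence
$$\delta=m+\sum_{\alpha=1}^mY_{3m+\alpha},$$
which is a form.

Add $\delta m^{\beta-\nu}$ to $y$ using a shift, and run $\mathsf{STORE}(m+t,y)$. This also clears the later entries. Reset $y$ to zero when a new word begins. The invariant is restored.

A round takes $O(\lambda^2)$ iterations, and at most $L\beta\le L\lambda$ rounds are needed. Any word is therefore read in $O(\lambda^3L)$ iterations.

**Completing the proof.** The encoder loads $\lfloor2^px_i\rfloor$ into registers, and the program runs the procedure of Lemma C.1. Since $J,m,L$ and $\beta/\beta'$ are powers of two, prescribed shifts split a field address into $(j,i,t)$ and a position within the word. The field is then extracted by shifts through multiples of $\ell$. The total time is $O(\lambda^3L)$.

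The answer satisfies $|2^{-w}y|\le2^{c_0}$ for a fixed integer $c_0$. Shift it by $p-w-c_0$ places and halt. The output map reads one copy of this register with weight $2^{c_0}$, and final clipping cannot increase the error. Thus
$$|g(x)-f(x)|\le CS^{-s/d}\qquad\text{for all }x\in[0,1)^d,$$
at every later iteration count. This proves (i). All coefficients are dyadic with $O(Lp)$ fractional bits. ∎

### C.4 Proof of Theorem 3.1(ii)

Round $L$ down to a power of two, and define $\beta,V,S,w$ as in Section C.3. The required inequalities now follow from $p\ge C_0\log(qrL)$.

Divide the words into $L$ pages. Page $t$ has coefficients $\xi_{ji}=\omega_{jit}/V$, so that one word is read from it in $O(\lambda^3)$ iterations. A *pass* consists of $L$ windows, each of $\lceil C\lambda^3\rceil$ blocks. The blocks in window $t$ execute the program with the coefficients of page $t$. The first block of each window also increments a window register through its bias $b_2$.

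Use one pass for each of the two lookups. Place $\lceil C\lambda^3\rceil$ further blocks before, between and after the passes for the arithmetic. Before each lookup, the program waits in a loop until the window register shows the required page of the required pass. For large $C$, it notices this and completes the read within that window. The depth is $O(\lambda^3L)$, and the error is the same as in Section C.3. ∎

### C.5 Proof of Theorem 3.1(iii)

Take $V=\Lambda$, $L=m$ and $S=Jm^2p\asymp q^2rp$. Cut the code of Lemma C.1 into words of $p$ bits, and define $\xi_{ji}$ and $D_j$ as before. The hypotheses give $J\le m$, and every integer that we need has magnitude $m^{O(1)}$.

**Counters.** A *bank* is a set of $m$ data coordinates. It is cleared by adding $-4\Lambda$ and then $2\Lambda$. For an integer $0\le y\le m$ and $1\le i\le m$,
$$
\Bigl\lfloor1+\frac{y-i}{m}\Bigr\rfloor=\mathbf 1\{i\le y\},
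\qquad
\Bigl\lfloor\frac{i-y-1}{m}\Bigr\rfloor=-\mathbf 1\{i\le y\}.
$$
If $y$ is a form, one update using the forms $y$ and $1$ adds either vector to a bank.

A *counter* is a bank equal to $(\mathbf 1\{i\le y\})_{i\le m}$, and its value $y$ is the sum of its entries. Using a spare bank, we can copy, increment, decrement and test counters. We can also add $\pm1$ to entry $y$ of any bank, because $\mathbf 1\{i=y\}=\mathbf 1\{i\le y\}-\mathbf 1\{i\le y-1\}$.

A bounded number of counters holds the sign and base-$m$ digits of an integer of magnitude $m^{O(1)}$. Nested counting loops of bounded depth perform addition, subtraction, multiplication and integer division in $m^{O(1)}$ instructions. A prescribed constant, or the sum of a bank, is loaded by counting up until a branch detects that it has been reached. The branch is allowed because a small positive multiple of the difference is a form.

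**Input.** For each $i\le d$, the encoder fills a bank with $x_i+2^{-p}\alpha/m$, for $\alpha=0,\ldots,m-1$. In integer units, Hermite's identity gives the sum of this bank as
$$
\sum_{\alpha=0}^{m-1}\lfloor\Lambda x_i+\alpha/m\rfloor=\lfloor m\Lambda x_i\rfloor .
$$
We run Lemma C.1 at $\widetilde x=\lfloor m\Lambda x\rfloor/(m\Lambda)$. This adds an error of at most $C(m\Lambda)^{-(s\wedge1)}$.

**Reading.** Clear the two banks $Y_1,\ldots,Y_{2m}$, set $Y_i=1$, and put $j$ in the counter $\mathsf j$. For $t=1,2,\ldots$ in turn, increment $Y_{m+t}$ until $D_{\mathsf j}<0$, and then decrement it once.

If the earlier words are correct, the remainder before this step lies in $[\omega_{jit}V^{-t},(\omega_{jit}+1)V^{-t})$. The step therefore ends with $Y_{m+t}=\omega_{jit}$, and the program obtains this word by counting the increments. Entries stay in $[-1,V+1]$, so they are never clipped. Every $|D_{j'}|$ is at most one when tested. Fields are assembled from the words by integer arithmetic.

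**Output.** From the answer $y$, compute
$$y'=\lfloor m\Lambda(2^{-w}y+2^{c_0})/2^{c_0+1}\rfloor\in[0,m\Lambda].$$
Add $y'$ units to the entries of an empty bank in cyclic order, and halt. No entry exceeds $\Lambda$. The output map gives each entry weight $2^{c_0+1}/m$ and has bias $-2^{c_0}$. It returns $2^{-w}y$ within $C/(m\Lambda)$.

The total time is $m^{O(1)}$, and the total error is $O(S^{-s/d}+(m\Lambda)^{-(s\wedge1)})$. This proves (iii). ∎

### C.6 Rounded hidden activations

Suppose that the hidden activations, in integer units, are replaced by their floors. Then (4) yields $\lfloor F\rfloor$, and (5) telescopes to $\lfloor D_{\mathsf j}\rfloor$. All other units in Lemma C.2 already have integer values. The only change is therefore that each signal is replaced by its floor.

This does not affect a branch, a register assignment, or an update whose signals are integers. In Sections C.3 and C.5, the only other instruction is (7).

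Replace it by bisection. To find word $t$, start from $y=0$. For $\nu=\beta\ell-1,\ldots,0$, run $\mathsf{STORE}(m+t,y+2^\nu)$, and add $2^\nu$ to $y$ if $D_{\mathsf j}\ge0$. Then $y=\omega_{jit}$, and $\mathsf{STORE}(m+t,y)$ restores the invariant for the next word. The running time remains polynomial in $q$ and $p$. This completes the proof of Theorem 4.1. ∎
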